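# Size and Dimension Trade-offs for Composable Core-sets in Coverage Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Indyk, Mahabadi, Mahdian and Mirrokni proved that max $k$-coverage has no composable core-set of polynomial size with approximation factor below $\sqrt k/\log k$. We ask how large such a core-set must be, in terms of the factor $\alpha\ge 2$ and the dimension $n$ (the number of elements to be covered). We show that the optimal size is $(k/\alpha)^{(1+o(1))n/(k\alpha)}$ whenever $n/(k\alpha)\to\infty$ and either $\alpha=o(k^{1/3})$ or $n=o(k^2/\alpha)$. We also give an exponential lower bound for every $\alpha\le\sqrt k/10$.

Our second result is that adaptivity does not help in low dimension. Allow a fixed number $r$ of rounds, any number of machines, and arbitrary randomized messages of $n^\beta$ bits, for a fixed $\beta\ge2$. If $2k\le n\le k^{1+1/(r+1)-\delta}$ for a fixed $\delta>0$, the best factor is $\Theta(n/k)$, which a one-round core-set already attains. In the worst case over $k$, the best factor is $n^{1/(r+2)\pm o(1)}$. The previous lower bound was about $n^{1/(2r+1)}$.

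**Keywords:** Core-set; Maximum Coverage; Round Complexity; Error-correcting Codes

## 1. INTRODUCTION

A data set that is spread over many machines is often handled by letting each machine select a few of its items, and then working with the selected items only. Indyk, Mahabadi, Mahdian and Mirrokni [7] called such a selection rule a *composable core-set* if it preserves the optimum approximately, however the data is divided. They constructed small composable core-sets for many distance-based diversity measures.

They also found an objective for which the approach fails. In *max $k$-coverage*, each item is a subset of $n$ topics, or equivalently a binary vector of dimension $n$. The goal is to choose $k$ items that together cover as many topics as possible. Theorem 1 of [7] rules out $\alpha$-approximate core-sets of size $k^\beta$, for every constant $\beta$ and every $\alpha<\sqrt k/\log k$. Its proof uses dimension of order $k^2$.

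This leaves two questions:

- **Size.** Keeping all $2^n$ possible items loses nothing, while polynomially many are too few. What is the right size for a given dimension and factor?
- **Adaptivity.** Suppose the machines may see each other's selections and then select again. In which dimensions does this help?

**Our results.** Table 1 summarizes our bounds. Section 3 addresses the first question. For $2\le\alpha\le k$, we construct a core-set of size $k+(O(k/\alpha))^{\lceil n/(k\alpha)\rceil}$. In the range given in the second row of the table, both the base and the exponent are optimal, including the leading constant of the exponent.

The exponential lower bound extends up to $\alpha=\sqrt k/10$. For example, in dimension $n=k^2$ this factor requires size $2^{\Omega(\sqrt k)}$. Compared with [7], this removes the logarithm from the factor and makes the size bound exponential.

| Quantity | Range | Earlier lower bound | This paper |
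|---|---|---|---|
| Core-set size | $2\le\alpha\le\sqrt k/10$, $n\ge2k$ | super-polynomial, for $\alpha<\sqrt k/\log k$ and large $n$ [7] | at least $\frac1{4\alpha}\left(\frac{k}{28\alpha^2}\right)^{n/(5k\alpha)}$ |
| Core-set size | $\alpha\ge2$, $\frac n{k\alpha}\to\infty$, and $\alpha=o(k^{1/3})$ or $n=o(k^2/\alpha)$ | as above | $(k/\alpha)^{(1+o(1))n/(k\alpha)}$ |
| Best factor in $r$ rounds | $2k\le n\le k^{1+\frac1{r+1}-\delta}$ | none above $k^{1/(2r)}$ [4] | $\Theta(n/k)$ |
| Best factor in $r$ rounds | worst case over $k$ | $\tilde\Omega(n^{1/(2r+1)})$ [4] | $n^{1/(r+2)\pm o(1)}$ |

*Table 1: In the last two rows, messages have $n^\beta$ bits, the number of machines is unrestricted, and $r$, $\delta>0$ and $\beta\ge2$ are constants.*

Section 4 addresses the second question. Keeping one item per topic gives the factor $\max\{2,n/k\}$. In the range of the third row, no $r$-round protocol with polynomial messages improves on this by more than a constant factor. The hard instances have polynomially many machines and items. The number of machines does exceed the message length, so the result does not cover messages whose length may grow with the number of machines.

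**Our techniques.** Both bounds on the size go through packings, that is, families of sets with small pairwise intersections. Our core-set keeps a maximal packing of subsets of its items. It stops early if the packing grows so large that it must contain a good solution. Conversely, every error-correcting code yields a hard instance, and Reed–Solomon and algebraic-geometric codes match the construction.

For several rounds we follow the recursive scheme of [2, 3, 4], which hides a hard instance for $r-1$ rounds among many independent decoys. The difficulty is that a machine can announce its *window*, the set of elements that its items may use. Comparing windows then reveals which elements are valuable. In [4], large groups of machines share a window, which is why the exponent there is $1/(2r)$.

We instead create a machine for every possible window, so that announcing a window says nothing about the hidden instance. In low dimension this is affordable only if there are few possible windows, since otherwise some decoy item would be valuable by chance. The main step is therefore to place all windows in a small linear space. We do so by approximating an equality test with low-degree polynomials, in the spirit of Razborov [11].

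**Related Work.**

*Composable core-sets:* The diversity results of [7] were improved in [1, 8], and we do not revisit them. For coverage, the greedy algorithm gives an $O(\sqrt k)$-approximate core-set of size $k$ [5]. Hence our range $\alpha\le\sqrt k/10$ can be extended by at most a constant factor. Constant factors are possible when the data is divided at random [5, 10]. In this paper the division is arbitrary.

*Distributed coverage:* The closest work is that of Assadi and Khanna [4]. They prove that $r$ rounds of polynomial communication cannot beat a factor of about $k^{1/(2r)}$, which on their instances is about $n^{1/(2r+1)}$. They also give a protocol with factor $O(rk^{1/(r+1)})$. For $r=1$, their bounds already determine the exponent $1/3$. Hiding a special set among sets with small intersections is an idea used in [4, 6, 7], and our round-elimination argument is adapted from [2, 3, 4].

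*Small sets:* McGregor, Tench and Vu [9] show that solving the problem exactly in one pass takes $\Omega(k^b)$ space when sets have at most $b$ elements. Theorem 1 can be viewed as an analogue for approximate core-sets, with $n/(k\alpha)$ in the role of $b$.

## 2. PRELIMINARIES

For a collection $\mathcal S$ of subsets of $[n]$, let $cov_k(\mathcal S)$ be the largest size of a union of at most $k$ of its members.

*Definition 1.* A map $c$ with $c(\mathcal S)\subseteq\mathcal S$ is an **$\alpha$-composable core-set** if, for all collections $\mathcal S_1,\dots,\mathcal S_L$,
$$cov_k\Big(\bigcup_i c(\mathcal S_i)\Big)\ \ge\ \frac1\alpha\, cov_k\Big(\bigcup_i\mathcal S_i\Big).$$
Its size is $\max_{\mathcal S}|c(\mathcal S)|$. We write $s^*(k,n,\alpha)$ for the smallest possible size.

*Definition 2.* In an **$r$-round protocol** with $s$-bit messages, machine $i$ holds a collection $\mathcal S_i$, which may be empty. In each round, all machines simultaneously write $s$ bits on a shared board. A message may depend on the machine's index and input, on the earlier rounds, and on public and private randomness. At the end, a referee who sees the board and the public randomness outputs a number. The protocol has **factor $\alpha$** if, on every input and for any number of machines, the output lies in $[v/\alpha,v]$ with probability at least $2/3$, where $v=cov_k(\bigcup_i\mathcal S_i)$.

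An *adaptive core-set* of size $s'$ is the special case in which each message lists at most $s'$ of the machine's sets, and the referee outputs $cov_k$ of all listed sets. Its messages have $ns'$ bits. We place no limit on computation.

### 2.1 Codes

For $1\le u\le b$, let $A_q(b,u)$ be the largest size of a subset of $[q]^b$ in which distinct words agree in fewer than $u$ coordinates. We use three standard bounds.

- **(GV)** $A_q(b,u)\ge q^u/\binom bu$. This follows by choosing words greedily.
- **(RS)** $A_q(b,u)\ge q^u$ if $q$ is prime and $b\le q$. This follows by evaluating polynomials of degree below $u$.
- **(AG)** $A_q(b,u)\ge q^{u-O(1+b/p)}$ if $q=p^2$ with $p$ prime. The implied constant is absolute.

For (AG), we use the following result [13; 12, Section 4.1]. For distinct primes $p$ and $\nu$, the modular curve $X_0(\nu)$ over $\mathbb F_{p^2}$ has genus at most $(\nu+1)/12$ and at least $(p-1)(\nu+1)/12$ rational points. By Bertrand's postulate, some such curve has at least $b+1$ points and genus $g=O(1+b/p)$. Take the functions whose only pole, of order below $u$, is at one of these points, and evaluate them at $b$ others. They form a space of dimension at least $u-g$, and each nonzero one has fewer than $u$ zeros.

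### 2.2 Adaptive Greedy Algorithm

The next bound is essentially that of [4]. Appendix A proves it in the form we need.

**LEMMA 1.** *There is an $r$-round adaptive core-set of size $k$ with factor $(2r+1)k^{1/(r+1)}$.*

## 3. THE SIZE OF COMPOSABLE CORE-SETS FOR MAX $k$-COVERAGE

**THEOREM 1.** *Let $n\ge2k$ and $2\le\alpha\le k$, and write $s^*=s^*(k,n,\alpha)$.*

*(a) $s^*\le k+(700k/\alpha)^{\lceil n/(k\alpha)\rceil}$.*

*(b) If $\alpha\le\sqrt k/10$, then $s^*\ge\frac1{4\alpha}\left(\frac k{28\alpha^2}\right)^{n/(5k\alpha)}$.*

*(c) If $n/(k\alpha)\to\infty$, and either $\alpha=o(k^{1/3})$ or $n=o(k^2/\alpha)$, then*
$$s^*=(k/\alpha)^{(1+o(1))\,n/(k\alpha)}.$$

### 3.1 Constructions

Let $t=\lceil n/(k\alpha)\rceil$, and let $v\ge1$ be the optimum for the union of the inputs. Assigning each covered element to one optimal set gives disjoint sets $O_1,\dots,O_k$ of total size $v$. Each nonempty $O_i$ is contained in a set held by some machine.

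**LEMMA 2.** *For $\alpha\ge2$ there is an $\alpha$-composable core-set of size at most $\sum_{i=1}^t\binom ni\le(ek\alpha)^t$.*

PROOF. For every nonempty set of at most $t$ elements that is contained in some input set, keep one input set containing it. The size bound follows from $\sum_{i\le t}\binom ni\le(en/t)^t$.

Cut each $O_i$ into chunks of size $t$ and one remainder of size below $t$. Every chunk and every nonempty remainder is contained in a kept set. If there are at least $k$ chunks, then $k$ kept sets cover $kt\ge n/\alpha\ge v/\alpha$ elements. Otherwise we can cover either all chunks or all remainders with $k$ sets, and one of these choices covers at least $v/2$ elements. □

**LEMMA 3.** *For $16\le\alpha\le k$ there is an $\alpha$-composable core-set of size at most $k+2(8ek/\alpha)^t$.*

PROOF. A machine first keeps sets one at a time, each covering a new element, until it has $k$ sets or cannot continue.

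It then does the following for each $u=2,\dots,t$. Let $x=\lfloor\alpha(u-1)/2\rfloor$, and call an $x$-element subset of an input set a *piece*. The machine builds a family $\mathcal P_u$ of pieces, any two of which share fewer than $u$ elements. It adds pieces until $\mathcal P_u$ is maximal or has more than $(8ek/\alpha)^u$ members. In the latter case we say that $\mathcal P_u$ *overflows*. For each piece in $\mathcal P_u$, it keeps an input set containing that piece. Summing over $u$ gives the size bound.

*Claim 1. If $\mathcal P_u$ overflows, then $cov_k(\mathcal P_u)\ge ku$.*

PROOF. Choose $k$ pieces of $\mathcal P_u$ greedily (all of them, if there are fewer), and let $W$ be their union. Suppose that $|W|<ku$. The greedy gains do not increase, so every piece of $\mathcal P_u$ has at most $u-1$ elements outside $W$. It therefore has at least
$$x-(u-1)\ \ge\ \alpha u/4-u\ \ge\ \alpha u/8\ \ge\ u$$
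elements inside $W$, and so contains at least $(\alpha/8)^u$ of the $u$-subsets of $W$. No $u$-subset lies in two pieces. Hence
$$|\mathcal P_u|\le\binom{ku}{u}\Big/(\alpha/8)^u\le(8ek/\alpha)^u,$$
a contradiction. □

Now take $u=\lceil v/(k\alpha)\rceil\le t$.

Suppose that $u=1$. If some machine kept $k$ sets in the first step, they cover at least $k$ elements. Otherwise the kept sets cover every element that the input covers. In both cases, $k$ kept sets cover at least $\min\{k,v\}\ge v/\alpha$ elements.

Suppose that $u\ge2$. It suffices to cover $ku\ge v/\alpha$ elements. By Claim 1, we may assume that $\mathcal P_u$ is maximal on every machine. Since $v>k\alpha(u-1)\ge2kx$, we have $\sum_i\lfloor|O_i|/x\rfloor\ge v/x-k\ge k$. So the sets $O_i$ contain $k$ disjoint pieces. By maximality, each of these shares at least $u$ elements with a kept set. These kept sets cover at least $ku$ elements. □

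Part (a) follows from Lemma 3 when $\alpha\ge16$, and from Lemma 2 when $\alpha<16$, since $256e<700$.

### 3.2 Lower Bound

**LEMMA 4.** *If $(k+q-1)b\le n$ and $1\le u\le b$, then*
$$s^*\ \ge\ A_q(b,u)\Big(\frac1\alpha-\frac{q-1}k-\frac{u-1}b\Big).$$

PROOF. Take a code $\mathcal C$ of size $w=A_q(b,u)$, and disjoint pools $U_1,\dots,U_b\subseteq[n]$ of $k+q-1$ elements each. Choose $J\in\mathcal C$ uniformly. Independently for each $a\in[b]$, label $U_a$ by a uniformly random bijection with the following labels:

- $q-1$ *shared* labels $f_{a,y}$, one for each $y\in[q]\setminus\{J_a\}$;
- $k$ *private* labels $p_{a,i}$, one for each $i\in[k]$.

For $i\in[k]$, put $Z_i(a,y)=f_{a,y}$ if $y\ne J_a$, and $Z_i(a,J_a)=p_{a,i}$. For each word $K\in\mathcal C$, machine $i$ holds the set $\{Z_i(a,K_a):a\in[b]\}$. Call its set for $K=J$ *special*. The $k$ special sets are disjoint, so the optimum is $kb$.

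Whatever $J$ is, the maps $Z_i(a,\cdot)$, for $a\in[b]$, are independent uniform injections from $[q]$ into $U_a$. So $J$ is independent of $Z_i$, and $Z_i$ determines the input of machine $i$. A core-set of size $s$ therefore keeps the special set of machine $i$ with probability at most $s/w$.

There are $(q-1)b$ shared elements, and a set that is not special has at most $u-1$ private elements. Hence the expected optimum over the union of the core-sets is at most
$$(q-1)b+k(u-1)+kb\cdot s/w.$$
This must be at least $kb/\alpha$, which gives the bound. □

PROOF OF THEOREM 1(b) AND (c). For $0<\epsilon\le1/4$ and an integer $2\le q\le\epsilon k/\alpha$, take
$$b=\Big\lfloor\frac n{(1+\epsilon)k}\Big\rfloor,\qquad u=\Big\lceil\frac{(1-2\epsilon)b}\alpha\Big\rceil .$$
Lemma 4 gives
$$s^*\ge(\epsilon/\alpha)\,A_q(b,u).\tag{1}$$

For (b), let $\epsilon=1/4$ and $q=\lfloor k/(4\alpha)\rfloor\ge k/(5\alpha)$. Then $b\ge2n/(5k)$ and $u\ge b/(2\alpha)\ge n/(5k\alpha)$. By (GV),
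$$A_q(b,u)\ge\Big(\frac{qu}{eb}\Big)^u\ge\Big(\frac k{28\alpha^2}\Big)^u.$$
The base exceeds $1$, so (b) follows from (1).

For (c), either hypothesis implies that $k\to\infty$ and that eventually $k/\alpha\ge\sqrt k$. The upper bound therefore follows from (a). For the lower bound, fix $\epsilon$. Then $u=(1-O(\epsilon)-o(1))\,n/(k\alpha)\to\infty$.

- If $n=o(k^2/\alpha)$, take a prime $q$ between $\epsilon k/(2\alpha)$ and $\epsilon k/\alpha$. Eventually $b\le q$, so (RS) applies.
- If $\alpha=o(k^{1/3})$, take $q=p^2$ for a prime $p$ between $\frac12\sqrt{\epsilon k/\alpha}$ and $\sqrt{\epsilon k/\alpha}$. Then $\alpha=o(p)$, so $1+b/p=o(u)$, and we apply (AG).

In both cases (1) gives $\log s^*\ge(1-o(1))\,u\log(k/\alpha)$. Letting $\epsilon\to0$ completes the proof. □

## 4. NON-EXISTENCE OF SMALL ADAPTIVE CORE-SETS IN LOW DIMENSION

**THEOREM 2.** *For every integer $r\ge1$ and every $0<\delta\le1/(r+1)$, there is a constant $C\ge1$ such that the following holds for all sufficiently large $k$. Let $\beta\ge1$ be an integer, and suppose that*
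$$1\le\alpha\le k^{1/(r+1)-\delta}\qquad\text{and}\qquad n\ge C\beta^C\,k\alpha .$$
*Then no $r$-round protocol with $k^\beta$-bit messages has factor $\alpha$. This remains true for instances with at most $k^{C\beta^C}$ machines and sets.*

Throughout the proof, "large $k$" depends only on $r$ and $\delta$. Fix $0<\eta<1/2$ with $\eta+H_2(\eta)\le\delta/2$, where $H_2$ is the binary entropy function. Put
$$\ell=\lceil\log_2k\rceil,\quad \Sigma=\mathbb F_2^\ell,\quad d=\Big\lfloor\frac{\ell}{r+1}\Big\rfloor,\quad q=2^d,\quad g=\lceil2/\eta^2\rceil .$$
For large $k$, we have $d\ge\ell/(2r+2)$ and $\frac12k^{1/(r+1)}\le q\le(2k)^{1/(r+1)}$. Sums and products in $\Sigma$ are taken coordinatewise.

Starting from $D_0=1$, define for $j=1,\dots,r$
$$E_j=2D_{j-1}+\beta+1,\qquad w_j=2^{\ell E_j},$$
$$B_j=\Big\lceil\frac{(2r+2)E_j+1}\eta\Big\rceil,\qquad D_j=D_{j-1}(B_j+1)^g .$$
Finally, let
$$E=\sum_jE_j,\qquad h=\lceil9E/\delta\rceil,\qquad b=\lceil16\alpha\rceil h.$$
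The numbers $E$, $D_r$ and $h$ are bounded by a polynomial in $\beta$ that depends only on $r$ and $\delta$.

### 4.1 Masks

Define sets of *positions* by $Q_0=[b]$ and $Q_j=Q_{j-1}\times\mathbb F_2^d$, so that $|Q_j|=bq^j$. We construct families $\mathcal F_j$ of $b$-element subsets of $Q_j$, starting with $\mathcal F_0=\{Q_0\}$.

At level $j$ we choose an index set $\mathcal J_j$ of size $w_j$ and, for each $J\in\mathcal J_j$, a map $y_J:Q_{j-1}\to\mathbb F_2^d$. We then put
$$\pi_J(S)=\{(a,y_J(a)):a\in S\},\qquad \mathcal F_j=\{\pi_J(S):J\in\mathcal J_j,\ S\in\mathcal F_{j-1}\}.$$
Thus $|\mathcal F_j|\le w_1\cdots w_j$. We say that a position $(a,y)$ is *exposed* by $J$ if $y$ and $y_J(a)$ differ in at most $\eta d$ coordinates.

**LEMMA 5.** *For each $j=1,\dots,r$, one can choose $\mathcal J_j$, the maps $y_J$, and masks $m_J:Q_j\to\Sigma$ with the following properties.*

1. *$m_J(a,y_J(a))$ is the all-ones vector.*
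2. *If $p$ is not exposed by $J$, then $m_J(p)$ has at most $\eta\ell$ ones.*
3. *For $S\in\mathcal F_{j-1}$ and distinct $J,K\in\mathcal J_j$, at most $h$ positions of $\pi_K(S)$ are exposed by $J$.*
4. *For each $\nu\in[\ell]$, the functions $p\mapsto m_J(p)_\nu$, for $J\in\mathcal J_j$, span a space of dimension at most $(B_j+1)^g$ over $\mathbb F_2$.*

PROOF. Write $B=B_j$. An index will be a word $J=(J_1,\dots,J_d)$ with blocks $J_\tau\in\mathbb F_2^B$. Apply (GV) with alphabet size $2^B$ and $u=\lfloor\eta d\rfloor+1$. It gives at least $2^{(\eta B-1)d}\ge w_j$ words, any two of which agree in at most $\eta d$ blocks. Let $\mathcal J_j$ consist of $w_j$ of them.

For $a\in Q_{j-1}$ and $\tau\in[d]$, choose independent uniform vectors $\xi_{a,\tau}\in\mathbb F_2^B$, and set
$$y_J(a)_\tau=\langle\xi_{a,\tau},J_\tau\rangle .$$

We first prove property 3. For $J\ne K$, at least $(1-\eta)d$ coordinates of $y_J(a)+y_K(a)$ are independent uniform bits. At most $2^{H_2(\eta)d}$ vectors have weight at most $\eta d$. So $(a,y_K(a))$ is exposed by $J$ with probability at most
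$$\gamma=2^{-(1-\eta-H_2(\eta))d}\le 2k^{-1/(r+1)+\delta/2}\le\frac{2k^{-\delta/2}}\alpha .$$
These events are independent for different $a$. For fixed $S$, $J$ and $K$, the probability that at least $h$ of them occur is therefore at most
$$(eb\gamma/h)^h\le(93k^{-\delta/2})^h\le2^{-\delta\ell h/4}\le 2^{-9\ell E/4}$$
for large $k$. There are at most $2^{2\ell E}$ triples $(S,J,K)$, so some choice of the vectors $\xi_{a,\tau}$ satisfies property 3. Fix it.

Next we choose sets $G_1,\dots,G_\ell\subseteq[d]$, each of size at most $g$, such that every $T\subseteq[d]$ with $|T|>\eta d$ meets all but at most $\eta\ell$ of them. Form each $G_\nu$ from $g$ independent uniform samples. A fixed $T$ misses more than $\eta\ell$ of the sets with probability at most $2^\ell e^{-\eta^2g\ell}\le(2/e^2)^\ell$. There are at most $2^\ell$ sets $T$, and $4<e^2$, so a suitable choice exists.

Define
$$m_J(a,y)_\nu=\prod_{\tau\in G_\nu}\big(1+y_\tau+\langle\xi_{a,\tau},J_\tau\rangle\big).$$
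This bit equals $1$ exactly when $y$ and $y_J(a)$ agree on $G_\nu$, which gives properties 1 and 2.

For property 4, expand the product by taking from each factor either the term $1+y_\tau$ or one of the $B$ terms of the inner product. This gives at most $(B+1)^g$ terms. Each is a monomial in the bits of $J$ multiplied by a function of $(a,y)$ that does not depend on $J$. These functions span a space containing the $\nu$th bit of every mask. □

We now define the spaces of windows. For $\nu\in[\ell]$, let $V_{0,\nu}$ be the space of constant functions $Q_0\to\mathbb F_2$. Let $V_{j,\nu}$ be the span of the functions
$$(a,y)\mapsto m_J(a,y)_\nu\, f(a),\qquad J\in\mathcal J_j,\ f\in V_{j-1,\nu}.$$
By property 4 and induction, $\dim V_{j,\nu}\le D_j$.

Let $\Omega_j$ be the additive group of maps $Q_j\to\Sigma$ whose $\nu$th bit lies in $V_{j,\nu}$ for every $\nu$. Then $|\Omega_j|\le2^{\ell D_j}$. Moreover, for $W\in\Omega_{j-1}$ and $J\in\mathcal J_j$, the map $(a,y)\mapsto m_J(a,y)W(a)$ belongs to $\Omega_j$.

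### 4.2 The Hard Instances

An instance of level $j$ has the universe $Q_j\times\Sigma$ and depends on a uniform hidden bit $\theta$. Each machine $i$ has a fixed *window* $W_i\in\Omega_j$ and a random family $X_i\subseteq\mathcal F_j$. For each $S\in X_i$, it holds the set $\{(p,W_i(p)):p\in S\}$.

**Level 0.** There are $k$ machines, whose windows are distinct constant maps. Each has $X_i=\{Q_0\}$ if $\theta=1$, and $X_i=\emptyset$ if $\theta=0$.

**Level $j$.** Draw $(\theta,X_1,\dots,X_L)$ from level $j-1$. Let $\lambda_i$ be the marginal law of $X_i$, not conditioned on $\theta$.

1. Independently choose uniform $J\in\mathcal J_j$ and $\omega\in\Omega_j$.
2. For each $i$, set $X_{i,J}=X_i$. Draw every $X_{i,K}$ with $K\ne J$ independently from $\lambda_i$.
3. For each $i$, define $Z_i\in\Omega_j$ by $Z_i(a,y)=\omega(a,y)+m_J(a,y)W_i(a)$.
4. There is a machine $(i,z)$, with window $z$, for every $i\in[L]$ and every $z\in\Omega_j$. Machine $(i,Z_i)$ has the family $\{\pi_K(S):K\in\mathcal J_j,\ S\in X_{i,K}\}$. All other machines have the empty family.

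The number of machines at level $j$ is $L_j=L_{j-1}|\Omega_j|$. Since $D_j\ge2D_{j-1}$, induction gives $L_j\le2^{2\ell D_j}$.

**LEMMA 6.** *Consider level $r$. If $\theta=1$, the machines hold $k$ pairwise disjoint sets of size $b$. If $\theta=0$, the optimum is at most $kb/(8\alpha)$.*

PROOF. In passing from level $j-1$ to level $j$, consider the injection
$$\phi(a,\sigma)=\big((a,y_J(a)),\ \omega(a,y_J(a))+\sigma\big)$$
from the old universe into the new one. By property 1, the sets that come from the copy $K=J$ are exactly the images under $\phi$ of the sets of level $j-1$. The statement for $\theta=1$ holds at level 0, so it holds at every level.

For $\theta=0$, we show by induction that there is a set $Y_j$ of at most $j\,bq^j2^{\eta\ell}$ elements such that every set at level $j$ has at most $h$ elements outside $Y_j$. Take $Y_0=\emptyset$ and
$$Y_j=\phi(Y_{j-1})\ \cup\ \{(p,\ \omega(p)+m_J(p)\sigma):p\text{ is not exposed by }J,\ \sigma\in\Sigma\}.$$
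By property 2, the second part has at most $|Q_j|2^{\eta\ell}$ elements, which gives the size bound.

A set from the copy $J$ has at most $h$ elements outside $\phi(Y_{j-1})$, by induction. For a set from a copy $K\ne J$, every element at a position not exposed by $J$ lies in the second part of $Y_j$. By property 3, at most $h$ elements remain.

So the optimum is at most $|Y_r|+kh$, and $kh\le kb/(16\alpha)$. Since $\eta\le\delta/2$ and $k/\alpha\ge k^{r/(r+1)+\delta}$, for large $k$ we also have
$$|Y_r|\le rb\,(2k)^{r/(r+1)+\eta}\le kb/(16\alpha).\qquad\square$$

### 4.3 Round Elimination

**LEMMA 7.** *For $0\le j\le r$, a $j$-round protocol with $k^\beta$-bit messages guesses $\theta$ at level $j$ with probability at most $\frac12+\frac j{10r}$.*

PROOF. For $j=0$, the referee sees nothing that depends on $\theta$. Let $j\ge1$. By averaging, we may take the protocol to be deterministic. Write $s=k^\beta$, $w=w_j$ and $L=L_{j-1}$, and put
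$$X=(X_1,\dots,X_L),\qquad \bar X_i=(X_{i,K})_{K\in\mathcal J_j},\qquad R=(J,\omega).$$
Let $M_i$ be the first message of machine $(i,Z_i)$. It is a fixed function of $(Z_i,\bar X_i)$. The pair $(R,M)$, where $M=(M_1,\dots,M_L)$, determines the whole first round, because all other machines have empty inputs.

We first bound the mutual information between $(R,M)$ and the hidden instance. Given $J$, the map $Z_i$ is uniform on the group $\Omega_j$, and independently $\bar X_i$ has law $\lambda_i^{\otimes w}$. So $(Z_i,\bar X_i)$ is independent of $J$. Also, $R$ and $(J,Z_i)$ determine each other. Hence
$$I(X_i;M_i\mid R)=\frac1w\sum_{K}I(X_{i,K};M_i\mid Z_i)\le\frac1w\,I(\bar X_i;M_i\mid Z_i)\le\frac sw,$$
where the first inequality uses the independence of the $X_{i,K}$.

Given $(\theta,X,R)$, the vectors $\bar X_i$ are independent, and the law of $\bar X_i$ depends only on $(X_i,R)$. Therefore $H(M\mid\theta,X,R)=\sum_iH(M_i\mid X_i,R)$. As $R$ is independent of $(\theta,X)$,
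$$I(\theta,X;R,M)=I(\theta,X;M\mid R)\le\sum_iI(X_i;M_i\mid R)\le\frac{Ls}w\le2^{-\ell}.$$
By Pinsker's inequality, the joint law of $(\theta,X)$ and $(R,M)$ is within total variation distance $2^{-\ell/2}$ of the product of their laws. For large $k$, this is at most $1/(10r)$.

We now build a $(j-1)$-round protocol for level $j-1$.

- The pair $(R,M)$ is drawn from its marginal law using public randomness.
- Machine $i$ privately draws $\bar X_i$ from its conditional law given $(X_i,R,M_i)$, or arbitrarily if that law is undefined.
- Machine $i$ plays the part of machine $(i,Z_i)$ in rounds $2,\dots,j$.
- The messages of the machines with empty inputs are not written, since everyone can compute them.

In the true distribution of level $j$, the $\bar X_i$ are independent given $(\theta,X,R,M)$, with exactly the conditional laws used here. The simulation therefore differs from a true execution only through the joint law of $(\theta,X)$ and $(R,M)$. So its success probability is lower by at most $1/(10r)$, and the lemma follows by induction. □

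### 4.4 Reducing the Dimension

PROOF OF THEOREM 2. Since $b\le17\alpha h$, we can choose $C$ so that the hypothesis implies $n\ge100kb$. Apply a uniformly random map $f:Q_r\times\Sigma\to[n]$ to all sets of the level-$r$ instance. This cannot increase the optimum, so for $\theta=0$ it remains at most $kb/(8\alpha)$.

For $\theta=1$, consider the $kb$ elements of the disjoint sets in Lemma 6. The expected number of colliding pairs among them is at most $(kb)^2/(2n)\le kb/200$. By Markov's inequality, the optimum is at least $kb/2$ with probability at least $0.99$. Fix a map $f$ for which this holds over the random instance.

Suppose a protocol has factor $\alpha$ in dimension $n$. Each machine applies $f$ to its own sets, and the referee guesses $\theta=1$ exactly when the output exceeds $kb/(8\alpha)$. The guess is correct with probability at least $2/3-0.01>3/5$. This contradicts Lemma 7 with $j=r$.

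The instance has at most $2^{2\ell D_r}$ machines, each holding at most $2^{\ell E}$ sets. Increasing $C$ if necessary gives the last assertion. □

**COROLLARY 1.** *Fix $r\ge1$, $0<\delta<1/(r+1)$ and $\beta\ge2$, and consider $r$-round protocols with $n^\beta$-bit messages and any number of machines.*

*(a) If $2k\le n\le k^{1+1/(r+1)-\delta}$ and $k$ is large, the best factor is $\Theta(n/k)$.*

*(b) The maximum of the best factor over all $k\le n$ is $n^{1/(r+2)\pm o(1)}$.*

*Both statements also hold for adaptive core-sets of size $n^{\beta-1}$.*

PROOF. Lemma 2 with $t=1$ gives a one-round core-set of size $n$ and factor $\max\{2,n/k\}$. This is the upper bound in (a).

For the lower bound in (a), we have $n^\beta\le k^{\beta'}$ with $\beta'=\lceil2\beta\rceil$. Apply Theorem 2 with $\beta'$ and $\alpha=n/(C\beta'^{\,C}k)$. If this $\alpha$ is below $1$, there is nothing to prove.

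For the upper bound in (b), use Lemma 2 when $k\ge n^{(r+1)/(r+2)}$, and Lemma 1 otherwise. The factor is at most $(2r+1)n^{1/(r+2)}$.

For the lower bound in (b), apply (a) with $k=\lceil n^{1/(1+1/(r+1)-\delta)}\rceil$. This gives the factor $\Omega(n^{1/(r+2)-O(\delta)})$, and $\delta$ can be arbitrarily small. □

## 5. CONCLUSIONS AND OPEN PROBLEMS

We have shown that the ratio $n/(k\alpha)$ governs the size of composable core-sets for max $k$-coverage. For one round, it is the exact exponent in the range of Theorem 1(c). For $r$ rounds and $2\le\alpha\le k^{1/(r+1)-\delta}$, polynomial size is possible exactly when this ratio is bounded, provided $n$ is polynomial in $k$.

Several questions remain. What is the exact size when $\alpha$ lies between about $k^{1/3}$ and $\sqrt k$, and $n$ exceeds $k^2/\alpha$? For $r\ge2$, Theorem 2 forces messages of length only $k^{(n/(k\alpha))^{c}}$ for some $c=c(r,\delta)>0$; can $c$ be raised to $1$? Does Theorem 2 remain true when messages may be polynomial in the number of machines?

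## APPENDIX

## A. PROOF OF LEMMA 1

*Greedy on $R$* picks up to $k$ sets in turn, each covering as many new elements of $R$ as possible. That number is the *gain* of the step.

Start with $R_0=[n]$. In round $j$, each machine publishes the result of greedy on $R_{j-1}$. Everyone then runs greedy on $R_{j-1}$ over the sets just published, and removes the covered elements to obtain $R_j$.

Let $v$ be $cov_k$ of all published sets; we may assume that $v>0$. At most $v$ elements are removed in each round. Since gains do not increase, a set published in round $j$ has at most $v/k$ elements in $R_j$.

Fix a machine. For $0\le j\le r$, let $N_j(x)$ be the number of steps with gain at least $x$ when greedy on $R_j$ is run on its input. Fix $y>vk^{-r/(r+1)}\ge v/k$. Then $N_0(y)\le v/y$.

Let $j<r$ and $x\ge y$, and let $W$ be the union of the sets chosen in those $N_j(x)$ steps. These sets are published, so $N_j(x)<k$. Hence every set of the machine has fewer than $x$ elements in $R_j\setminus W$. Also, $|W\cap R_{j+1}|\le N_j(x)\,v/k$. A step with gain at least $x+y$ on $R_{j+1}$ must cover at least $y$ new elements of $W\cap R_{j+1}$. Therefore
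$$N_{j+1}(x+y)\le N_j(x)\,\frac v{ky}.$$

It follows that $N_r((r+1)y)\le v^{r+1}/(k^ry^{r+1})<1$. So every input set has fewer than $(r+1)y$ elements in $R_r$, and the optimum is at most $rv+k(r+1)y$. Letting $y$ decrease to $vk^{-r/(r+1)}$ gives the factor $r+(r+1)k^{1/(r+1)}\le(2r+1)k^{1/(r+1)}$. □
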